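# PivotSelect: Sublinear Ratios for Preemptive Online Change Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a stream of scored candidate change points, each conflicting only with candidates at most $2w$ time ticks away, how much of the best conflict-free score can an online algorithm keep? Hooi et al. guarantee a $1/(4w+1)$ fraction in expectation. Their algorithm is *preemptive*: it can add a candidate only on arrival, but can remove it later. We study the same model, with nonnegative scores and a stream fixed in advance.

We obtain: **1) Algorithm:** PivotSelect, which maintains a single set in $O(w)$ time per tick. **2) Guarantee:** an expected approximation ratio of $O(w(\log\log w/\log w)^2)$, which to our knowledge is the first $o(w)$ ratio for a single preemptive set. **3) Lower Bound:** every randomized preemptive algorithm has ratio at least $w/2^{O((\log\log w)^3)}$, even with unlimited computation and $w^{\log w}$ candidate sets. The best lower bounds we know of in earlier work reach about $\sqrt w$. Both bounds are asymptotic in $w$.

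## 1 INTRODUCTION

When a detector proposes overlapping changes in a sensor network, which ones should it keep? ChangeDAR [12] first assigns each time tick a region and a score, and then selects non-conflicting ticks online. Its guarantee for the second step, [12, Theorem 6.2], is an expected ratio of $4w+1$, where $w$ is the window size.

Without removals, a ratio linear in $w$ is unavoidable [8]. It is also unavoidable for a deterministic algorithm that keeps one set with removals [5]. ChangeDAR uses both randomness and removals, so neither barrier applies to it.

**Informal Problem 1 (Preemptive Change Selection).**
- ***Given*** a stream of scored ticks, with conflicts between ticks at most $2w$ apart,
- ***Maintain*** a conflict-free set of large total score, adding each tick on arrival or never.

We show that randomness and removals together break the linear barrier, and that they cannot break it by much.

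1. **Algorithm:** PivotSelect keeps one set and uses $O(w)$ time per tick and $O(w)$ working memory (Theorem 1).
2. **Guarantee:** Its expected ratio is $O(w(\log\log w/\log w)^2)$ (Theorem 2). The best of $O(\log(1/\delta))$ copies attains this order with probability $1-\delta$ (Theorem 3). The high-probability bound of [12, Theorem 6.3] uses $\Omega(w\log(1/\delta))$ copies.
3. **Lower Bound:** No preemptive algorithm with at most $w^{\log w}$ sets has ratio better than $w/2^{O((\log\log w)^3)}$ (Theorem 4). In particular, no ratio $O(w^{1-\varepsilon})$ with constant $\varepsilon>0$ is possible.

**Scope:** Our constants are large. For small windows, such as $w=5$ in [12], we only offer the elementary ratio $2w+1$. We do not change the scoring step of ChangeDAR or its Steiner tree guarantee, and we report no experiments.

## 2 RELATED WORK

Every graph on $n=2w$ ticks is a possible conflict graph, so results on online independent set in $n$-vertex graphs are the relevant comparison.

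**Online Independent Set Without Removals.** Randomized algorithms have ratio $\Omega(n)$ [8]. With polynomially many parallel sets and unit weights, the optimal ratio is $\Theta(n/\log n)$ [10]. Our single preemptive set beats this bound, even with weights.

**Online Independent Set With Removals.** For unit weights, the optimal strict deterministic ratio is $\lceil n/2\rceil$ [5]. For randomized algorithms, Bartal, Fiat and Leonardi [2] prove a lower bound of $\Omega(n^{0.26})$; see [13, Theorem 3] for this form. Komm et al. [13] use layered instances to prove advice lower bounds for ratios up to order $\sqrt n$.

**Offline Approximation.** Clique removal gives ratio $O(n/\log^2 n)$ [4], and weighted bounds of this order, up to $\log\log n$ factors, appear in [9]. Feige [7] obtains $O(n(\log\log n)^2/\log^3 n)$ for unit weights. These algorithms choose vertices after seeing the graph.

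**Ideas We Build On.** Pivoting into neighborhoods and deleting cliques come from [4], and neighborhood recursion is used for online coloring in [14]. Searching small subsets of a partition appears in [3, 9, 10]. Our random commitment threshold is in the spirit of [1]. The lower bound combines hidden colors and random lists, as in [11], with delayed revelation, as in [2]. The new ingredients are a pivot search that tolerates online deletion of its pivots, and a binary-counter schedule for revealing hidden types.

**Table 1: Ratios for $n=2w$.**

| | Sets | Removals | Upper bound | Lower bound |
|---|---|---|---|---|
| Randomized [8] | 1 | no | | $\Omega(n)$ |
| Unit weights [10] | $\mathrm{poly}(n)$ | no | $O(n/\log n)$ | $\Omega(n/\log n)$ |
| Deterministic, unit weights [5] | 1 | yes | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ |
| Randomized [2] | 1 | yes | | $\Omega(n^{0.26})$ |
| ChangeDAR-D [12] | $r+1$ | yes | $2n+1$ | |
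| **This paper** | 1 | yes | $O(n(\log\log n/\log n)^2)$ | $n/2^{O((\log\log n)^3)}$ |

## 3 BACKGROUND

Logarithms are base 2, except for $\ln$. We use two standard facts.

- **(F1)** If $0\le X\le b$ and $\mathbb E X\ge x$, then $\Pr[X\ge x/2]\ge x/(2b)$. This follows from $\mathbb EX\le x/2+b\Pr[X\ge x/2]$.
- **(F2)** A sum of independent indicators with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ (the Chernoff bound [6]).

Arithmetic on scores and random draws take unit time.

## 4 PROBLEM

Tick $t=1,2,\dots$ arrives with a score $s(t)\ge0$ and its edges to earlier ticks in the *conflict graph*. Adjacent ticks differ by at most $2w$. In [12], each tick also carries a region $\mathcal S(t)$, and two ticks at most $2w$ apart are adjacent when their regions intersect. Write $g(\mathcal T)=\sum_{t\in\mathcal T}s(t)$, and let $\mathcal T_t^*$ be a maximum-score independent set among the first $t$ ticks.

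**Definition 1 (Preemptive Algorithm).** A preemptive algorithm maintains $r$ independent sets, initially empty. When tick $t$ arrives, each set $\mathcal T$ is replaced by an independent subset of $\mathcal T\cup\{t\}$. The output $\mathcal T_t$ is the set of highest score.

**Problem 1 (Preemptive Change Selection).**
- ***Given*** $w$,
- ***Find*** a preemptive algorithm with small *ratio* $\alpha$, meaning that $\mathbb E[g(\mathcal T_t)]\ge g(\mathcal T_t^*)/\alpha$ for every fixed stream and every $t$.

Algorithm 2 of [12] has this form. The restriction matters: an algorithm allowed to insert past ticks could compute the optimum by dynamic programming in $2^{O(w)}$ time per tick.

## 5 CHANGE SELECTION: PIVOTSELECT

Put $n=2w$, $\ell=\log n$ and $\lambda=\ell/\log\ell$. Throughout, $n$ exceeds a suitable absolute constant. We cut the stream into *blocks* of $n$ ticks and first solve the problem on one block. Let $W>0$ be the largest score in that block; a block with $W=0$ needs no analysis.

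### 5.1 Repeated Trials

Cut the block into *segments* of length $m\le n^{1/4}$, ignoring an incomplete last segment. A *trial* is a one-set preemptive algorithm run on a single segment. We simulate a trial on every segment, with independent randomness. Let $Y_i$ be the final score of trial $i$.

We can only obtain a trial's set by following that trial from its start. The next rule decides when to do so.

**Selection rule.** Let $K=\lceil5\ell\rceil$ and draw $\kappa$ uniformly from $\{1,\dots,K-1\}$. Before each segment, define the *target* as the largest $\beta=2^i$, $i\in\mathbb Z$, such that at least $\kappa$ finished trials have score at least $\beta$. If the target exists and the held set meets it, keep that set through the segment. Otherwise, discard the set and follow the segment's trial.

**Lemma 1.** *Fix the trial outcomes and $y\ge W/n$. If at least $K$ trials have $Y_i\ge y$, then the rule ends with score at least $y/2$ with probability at least $1/2$.*

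*Proof.* Let $N(\beta)=|\{i:Y_i\ge\beta\}|$, and let $\beta^*$ be the target after all trials. Then $y/2<\beta^*\le nW$ and $N(\beta^*)\ge\kappa$.

Suppose that $N(\beta^*)>\kappa$. After the $\kappa$-th trial of score at least $\beta^*$, the target stays at $\beta^*$. At the next such trial, we either already hold score $\beta^*$ or follow that trial. In both cases we keep score at least $\beta^*$ to the end.

So failure requires $\kappa=N(\beta)$ for a power of two $\beta\in(W/(2n),nW]$. There are at most $2\ell+2\le(K-1)/2$ such powers. ∎

**Lemma 2.** *Let $A$ be a set of at least $2\varphi n$ ticks of the block, where $\varphi\ge1/(2\ell^2)$. Call a segment* rich *if it contains at least $\varphi m$ ticks of $A$. Suppose that $y\ge W/n$ and that $\Pr[Y_i\ge y]\ge n^{-1/2}$ on every rich segment, except possibly the first rich one. Then the rule ends with score at least $y/2$ with probability at least $1/4$.*

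*Proof.* The other segments and the ignored ticks contain at most $\varphi n+m$ ticks of $A$. Hence at least $\varphi n/m-1$ segments are rich. The expected number of trials with $Y_i\ge y$ is at least
$$\big(n^{3/4}/(2\ell^2)-2\big)\,n^{-1/2}\ge2K.$$
By (F2), there are at least $K$ of them with probability at least $1/2$. Now apply Lemma 1. ∎

### 5.2 The Pivot Trial

By Lemma 2, a trial may have a very small success probability. We now design one for segments that contain a dense independent set.

Fix integers $k\ge1$ and $q\ge\max\{2k,32\}$, and set
$$m=q^{12k},\qquad \varepsilon=q^{-20k}.$$
Number the ticks of the segment $1,\dots,m$. Some of them are declared *eligible* on arrival.

**Live ticks.** The trial keeps bookkeeping sets $L_0=\emptyset,L_1,\dots,L_m$ of *live* ticks. If $t$ is ineligible, then $L_t=L_{t-1}$. If $t$ is eligible, one of two things happens:

- $L_t=L_{t-1}\cup\{t\}$; or
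- $L_t=L_{t-1}\setminus P$, where $P\subseteq L_{t-1}$ and $P\cup\{t\}$ is a clique of size $2k$. We say that this clique *retires*.

Algorithm 1 will specify the choice. A retired tick never becomes live again.

**States.** A *state* $(J,P)$ consists of an interval $J$ and a clique $P$ of *pivots* that precede $J$. Define
$$U_t(J,P)=\{v\in L_t\cap J: v\text{ is adjacent to every pivot}\}.$$

**The walk.** A walk starts at $(\{1,\dots,m\},\emptyset)$. It ends if $|P|=2k-1$, in which case the state is *full*. Otherwise it cuts $J$ into $q^3$ equal intervals and picks one of them, $J'$, uniformly. It then takes one of three actions uniformly:

- **Stop:** end at $(J,P)$.
- **Zoom:** move to $(J',P)$.
- **Pivot:** draw $u$ uniformly from $U_{t_0}(J,P)$, where $t_0=\min J'-1$, and move to $(J',P\cup\{u\})$.

Let $z$ and $p$ count the zooms and pivots so far. The walk aborts if $z>p$ or if there is no tick to draw. Each state has
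$$|J|=q^{12k-3z-3p},\qquad\text{and we define}\quad D=q^{12k-1-z-5p}. \tag{1}$$
Unless the walk has aborted, $z\le p\le2k-1$. So it takes at most $4k-1$ actions, $|J|\ge q^6$, and $D\ge q^5$.

**Definition 2 (Good and Sparse States).** A state is *good* if some $\tau\in J$ satisfies $P\subseteq L_\tau$ and $|U_\tau|\ge D$. Take the least such $\tau$ and put $F=U_\tau$. The *blockers* of $v\in F$ are its neighbors in $U_{v-1}$. A good state is *sparse* if more than $D/2$ ticks of $F$ have fewer than $2D/q$ blockers.

In a good state, the pivots are live at all times from $\min J-1$ to $\tau$. Also, $U_t$ gains at most one element per tick. Therefore
$$|U_t|<D\ \text{ for }t<\tau,\qquad |F|=D. \tag{2}$$
Moreover, $D\le|J|$ and (1) give $z\le p$. Thus moving to a good state never causes an abort.

**Lemma 3.** *Fix $L_0,\dots,L_m$. From a good state that is not full, with probability at least $q^{-5}$ the next action either moves to a good state or stops at a sparse state.*

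*Proof.* Call a blocker of $v$ *near* if it lies in the same one of the $q^3$ subintervals as $v$, and *far* otherwise.

**Case 1: some $v\in F$ has at least $D/q$ near blockers.** Let $J'$ be the subinterval containing $v$. Then $v-1\in J'$, $P\subseteq L_{v-1}$ and $|U_{v-1}(J',P)|\ge D/q$. So $(J',P)$ is good. This zoom has probability $1/(3q^3)$.

**Case 2: at least $D/2$ ticks of $F$ have at least $D/q$ far blockers each.** Some subinterval $J'$ contains a set $F'$ of at least $D/(2q^3)$ such ticks. All their far blockers belong to $B=U_{t_0}(J,P)$, where $t_0=\min J'-1$. By (2), $|B|<D$.

For $u\in B$, let $f(u)$ count the ticks of $F'$ that $u$ blocks. The average of $f$ over $B$ is at least $|F'|/q$. By (F1), at least a $1/(2q)$ fraction of $B$ satisfies
$$f(u)\ge |F'|/(2q)\ge D/(4q^4)\ge D/q^5.$$

Fix such a $u$, and let $v$ be the last tick of $F'$ that it blocks. Then $u\in L_{v-1}$. Nothing retires at time $v$, because $v$ itself is live later. Hence $P\cup\{u\}\subseteq L_v$. All $f(u)$ ticks of $F'$ blocked by $u$ have arrived by time $v$ and are still live at $\tau\ge v$. They therefore lie in $U_v(J',P\cup\{u\})$, and this state is good.

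Such a pivot action has probability at least $\frac13\cdot q^{-3}\cdot\frac1{2q}\ge q^{-5}$.

**Case 3: neither case holds.** Then the state is sparse, and the walk stops with probability $1/3$. ∎

A good full state exhibits a live clique of size $2k$. To make such states rare, we look for them using independent walks.

Call a walk a *hit for $v$* if it ends in a full state $(J,P)$ such that $v\in J$, $P\subseteq L_{v-1}$, and $v$ is adjacent to all of $P$. The intervals of a walk are nested, so we can abandon it once its interval excludes $v$. Testing for a hit thus uses only $L_0,\dots,L_{v-1}$ and the edges known at time $v$.

**Algorithm 1: Pivot trial**

1. ▷ *Bookkeeping.* When an eligible tick $v$ arrives, test $2m^2/\varepsilon$ fresh independent walks. If one is a hit, retire $P\cup\{v\}$ for the first hit. Otherwise make $v$ live.
2. ▷ *Search.* Run one more independent walk, the *main walk*. Each state $(J,P)$ is determined just before $J$ begins, so this can be done online.
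3. ▷ *Collection.* If the main walk stops at $(J,P)$, mark each tick of $J$ independently with probability $q/(4D)$. Accept a marked tick $v$ if $v\in U_v(J,P)$ and it has no neighbor in the held set. Remove held ticks when they retire.
4. Once the held set has size at least $q/32$, freeze it: make no further insertions or removals.

**Lemma 4.** *Suppose the eligible ticks contain an independent set of size at least $m/k$. Then Algorithm 1 ends with at least $q/32$ eligible ticks with probability at least $q^{-32k}/4$.*

*Proof.* **Hits are rare.** Let $\gamma_v$ be the probability that one walk is a hit for $v$, given $L_0,\dots,L_{v-1}$. If $\gamma_v\ge\varepsilon/(2m)$, then $v$ becomes live with conditional probability at most
$$(1-\varepsilon/(2m))^{2m^2/\varepsilon}\le e^{-m}.$$
So with probability at least $1-me^{-m}\ge1/2$, every tick $v$ that becomes live has $\gamma_v<\varepsilon/(2m)$. Fix a sequence of live sets with this property. The main walk and the marks are independent of it.

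**The walk reaches a sparse state.** The retired cliques are disjoint, so there are at most $m/(2k)$ of them. Each contains at most one tick of the independent set. Thus $|L_m|\ge m/(2k)\ge m/q$, and the initial state is good.

By Lemma 3, with probability at least $q^{-5(4k-1)}\ge\varepsilon$ the main walk either stops at a sparse state or ends at a good full state. In the latter case it is a hit for any $v\in F$, and such a $v$ became live. That case has probability at most $m\cdot\varepsilon/(2m)$. Hence the walk stops at a sparse state with probability at least $\varepsilon/2$.

**Collection succeeds.** Fix that state and ignore freezing for now. At each time $t$, the held set consists of marked ticks of $U_t$. Let $v\in F$ have fewer than $2D/q$ blockers. With probability at least
$$\frac q{4D}\Big(1-\frac{2D}q\cdot\frac q{4D}\Big)=\frac q{8D},$$
$v$ is marked and none of its blockers is. It is then accepted and held through time $\tau$.

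The expected size at time $\tau$ is therefore at least $q/16$. By (F1), the size reaches $q/32$ with probability at least $q/(32m)\ge1/m$. Freezing preserves that size.

Altogether, the success probability is at least $\frac12\cdot\frac\varepsilon2\cdot\frac1m=q^{-32k}/4$. ∎

### 5.3 The Full Algorithm

Set
$$j=\lfloor\lambda/5\rfloor,\qquad k=\lfloor\lambda/200\rfloor,\qquad q=\lceil\ell^2\rceil.$$
Then $q\ge\max\{2k,32\}$. Since $\log q\le2.5\log\ell$, we also have
$$q^k\le n^{1/80}. \tag{3}$$

**Algorithm 2: PivotSelect**

Choose the even blocks or the odd blocks at random, and ignore the others. In each chosen block, run one of the following modes uniformly at random. Keep its final set permanently.

- **Mode 0.** Hold the highest-scoring tick seen so far in the block.
- **Mode 1.** Apply the selection rule with $m=\lfloor n^{1/4}\rfloor$. Each trial picks a uniformly random set of $j$ positions. It accepts each picked tick that has no neighbor in its set.
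- **Mode 2.** Apply the selection rule with $m=q^{12k}$. Each trial draws $i$ uniformly from $\{0,\dots,\lceil\ell\rceil\}$ and runs Algorithm 1. A tick is eligible if its score is at least $2^{-i}W'$, where $W'$ is the largest score in the block before this segment (zero if there is none).

Ticks in distinct chosen blocks differ by more than $2w$, so the overall set is independent.

**Lemma 5.** *There is $Q=O(n/\lambda^2)$ with the following property. In any chosen block, with probability at least $1/12$ the final score is at least $\mathrm{OPT}/Q$, where $\mathrm{OPT}$ is the optimum of that block.*

*Proof.* Sort an optimal set $I$ of the block by decreasing score. Let $\theta_1$ and $\theta_2$ be the scores at ranks $\lceil n/\ell^2\rceil$ and $\lceil2n/k\rceil$. Replace either one by zero if the rank does not exist or the score is below $W/n$. Splitting $I$ at these ranks gives
$$\mathrm{OPT}\le(n/\ell^2+2)W+(2n/k)\,\theta_1+n\theta_2, \tag{4}$$
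where $2W$ pays for the replacements.

Mode 0 obtains $W$.

For Mode 1, suppose $\theta_1>0$. Let $A$ consist of the first $\lceil n/\ell^2\rceil$ ticks of $I$, and let $\varphi=1/(2\ell^2)$. In a rich segment, all $j$ picked ticks lie in $A$ with probability at least
$$\big((\varphi m-j)/m\big)^j\ge(4\ell^2)^{-j}\ge n^{-1/2}.$$
The trial then scores at least $j\theta_1$. By Lemma 2, Mode 1 obtains $j\theta_1/2$ with probability at least $1/4$.

For Mode 2, suppose $\theta_2>0$. Let $A$ consist of the first $\lceil2n/k\rceil$ ticks of $I$, and let $\varphi=1/k$. By (3), $m\le n^{0.15}$. In every rich segment after the first, $\theta_2\le W'\le n\theta_2$. So some choice of $i$ puts the eligibility threshold in $(\theta_2/2,\theta_2]$, which makes all ticks of $A$ eligible. By Lemma 4 and (3), the trial scores at least $q\theta_2/64$ with probability at least
$$\frac{n^{-0.4}}{4(\ell+2)}\ge n^{-1/2}.$$
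By Lemma 2, Mode 2 obtains $q\theta_2/128$ with probability at least $1/4$.

Both $jk$ and $q$ are $\Omega(\lambda^2)$. Hence (4) yields
$$\mathrm{OPT}\le O(n/\lambda^2)\cdot\max\{W,\ j\theta_1/2,\ q\theta_2/128\}.$$
The mode attaining this maximum is chosen with probability $1/3$. ∎

### 5.4 Theoretical Results

**Theorem 1.** *PivotSelect is preemptive with $r=1$. It uses $O(w)$ time per tick and $O(w)$ memory, apart from the output of finished blocks.*

*Proof.* Every mode inserts only the current tick.

**Memory.** The pivot trial stores the edges and retirement times of one segment, which takes $O(m^2)=O(n^{0.3})$ words. The selection rule stores the $\kappa$ largest trial scores. The held set of the current block has at most $n$ ticks.

**Running time.** Reading a tick takes $O(n)$ time. A walk has $O(k)$ actions, each taking $O(km)$ time. Testing $2m^2/\varepsilon$ walks takes $O(k^2q^{56k})=O(\ell^2n^{0.7})$ time by (3). All other work takes $O(n)$ time. ∎

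**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $w$, every stream and every $t$, PivotSelect satisfies*
$$\mathbb E[g(\mathcal T_t)]\ \ge\ \frac1{Cw}\Big(\frac{\log w}{\log\log w}\Big)^2 g(\mathcal T_t^*).$$

*Proof.* Cut the stream at $t$ and complete its last block with isolated ticks of score zero. This leaves the optimum unchanged and cannot increase the algorithm's score. So we may assume that $t$ ends a block.

Let $\mathrm{OPT}_b$ be the optimum of block $b$, and put $Z^*=\sum_b\mathrm{OPT}_b/Q$. Then $Z^*\ge g(\mathcal T_t^*)/Q$. Let $Z$ be the same sum, restricted to the chosen blocks that attain $\mathrm{OPT}_b/Q$. We have $g(\mathcal T_t)\ge Z$. Each block is chosen with probability $1/2$, so Lemma 5 gives $\mathbb EZ\ge Z^*/24$. ∎

For any $w$, one can instead keep a uniformly random residue class of ticks modulo $2w+1$. This standard shifting argument has ratio $2w+1$.

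**Theorem 3.** *Let $w$ be sufficiently large and $0<\delta<1$. For each fixed stream and time $t$, the best of $\lceil48\ln(1/\delta)\rceil$ independent copies of PivotSelect has score at least $g(\mathcal T_t^*)/(48Q)$ with probability at least $1-\delta$. Here $Q=O(w(\log\log w/\log w)^2)$.*

*Proof.* In the preceding proof, $0\le Z\le Z^*$. By (F1), each copy has $Z\ge Z^*/48$ with probability at least $1/48$. All copies fail with probability at most $\delta$. ∎

## 6 LOWER BOUND

We construct a random graph on $n=2w$ ticks of unit score. It has a large independent set in expectation, but a preemptive algorithm can hold very few of its ticks.

### 6.1 Construction

Let $H=2^d$ be the least power of two with $H\ge\log n$. Set
$$\eta=\frac1{2dH},\qquad a=\Big\lceil\frac{3\ln n}\eta\Big\rceil,\qquad c=2H^2,$$
$$\mu_j=2\,(a(c+1))^j,\qquad \mu=\mu_d,\qquad M=2(\mu+1).$$
In this section $j$ is an index. We have $d=O(\log\log n)$ and $\log M=O(d^2)$.

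For $0\le h\le H$, an *$h$-cell* is a maximal set of ticks $t\in\{1,\dots,n\}$ with the same value of $\lfloor(t-1)/2^h\rfloor$. The *level* of two distinct ticks is the least $h$ for which they share an $h$-cell.

Level $h\in\{1,\dots,H\}$ *probes* coordinate $j\in\{1,\dots,d\}$ if the binary digit of value $2^{j-1}$ in $h-1$ is one. Thus, for every multiple $b$ of $2^j$ with $b+2^j\le H$:

$$\text{no level in }(b,\,b+2^{j-1}]\text{ probes }j,\quad\text{and every level in }(b+2^{j-1},\,b+2^j]\text{ does.} \tag{5}$$

Make the following choices independently.

- Each tick $u$ has a uniform *type* $\sigma_j(u)\in\{1,\dots,M\}$ in each coordinate $j$.
- Each tick $v$ has a list $X_j(v,h)\subseteq\{1,\dots,M\}$ for each $j$ and $h$. It contains each type independently with probability $\eta$.

Ticks $u<v$ of level $h$ are adjacent if $\sigma_j(u)\in X_j(v,h)$ for some $j$ probed by $h$. The algorithm sees the edges, but not the types or lists.

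This graph can also be presented by connected regions. Take the complete graph on $\{1,\dots,n\}$ and subdivide each edge $uv$ by a node $p_{uv}$. Let $\mathcal S(t)$ be the star joining $t$ to all $p_{tv}$ with $v>t$, and to those $p_{ut}$ with $u<t$ and $u$ adjacent to $t$. Two regions intersect exactly when their ticks are adjacent, and $\mathcal S(t)$ reveals only edges to the past.

**Lemma 6.** *The expected size of a maximum independent set is at least $n/(2M^d)$.*

*Proof.* Take all ticks whose $d$ types equal 1 and whose lists all omit 1. They form an independent set. Each tick qualifies with probability $M^{-d}(1-\eta)^{dH}\ge M^{-d}/2$. ∎

### 6.2 Two Typical Properties

The first property says that probing a coordinate forces an independent set to use few types in it.

**Lemma 7.** *With probability at least $1-1/(2n)$, the following holds for all $j$ and all $a$-element sets of ticks $A$ and $B$. If $A$ precedes $B$, the $j$-types in $A$ are distinct, and the level of every pair in $A\times B$ probes $j$, then some edge joins $A$ to $B$.*

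*Proof.* Condition on the types, and fix $j$, $A$ and $B$. The $a^2$ pairs $(v,\sigma_j(u))$ with $u\in A$ and $v\in B$ are distinct. They therefore refer to independent list entries. There is no edge with probability at most $e^{-\eta a^2}\le n^{-3a}$. A union bound gives failure probability at most $dn^{2a}n^{-3a}\le1/(2n)$. ∎

The second property says that an algorithm cannot match types in a coordinate while that coordinate is unprobed.

**Lemma 8.** *Let $b$ be a multiple of $2^j$ with $b+2^j\le H$, and let $y$ be a $(b+2^{j-1})$-cell. Let $S$ be a set of at most $\mu+1$ ticks, determined by the graph on the ticks up to $\max y$. With probability at least $1-M2^{-c}$, no $j$-type occurs on ticks of $S$ in $c$ different $b$-cells inside $y$.*

*Proof.* For each $b$-cell $x\subseteq y$, draw an independent uniform permutation $\pi_x$ of the types. For every $u\in x$, apply $\pi_x$ to $\sigma_j(u)$ and to the lists $X_j(u,h)$ with $h\le b$. This preserves the joint distribution of the types and lists.

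It also preserves every adjacency between ticks $u<v\le\max y$:

- If $u$ and $v$ lie in the same $b$-cell inside $y$, the relevant type and list undergo the same permutation.
- If they lie in different $b$-cells inside $y$, their level does not probe $j$, by (5).
- If $u$ precedes $y$, neither the relevant type nor the relevant list changes.

Hence $S$ is unchanged, and it suffices to bound the failure probability for the permuted types. Condition on the original types and lists. Any $c$ ticks of $S$ in distinct $b$-cells inside $y$ receive independent uniform types. These all agree with probability $M^{1-c}$. A union bound gives $(\mu+1)^cM^{1-c}=M2^{-c}$. ∎

### 6.3 Theoretical Results

**Theorem 4.** *There is an absolute constant $C'$ such that, for all sufficiently large $w$, every randomized preemptive algorithm with $r\le w^{\log w}$ sets has ratio at least*
$$w\big/2^{C'(\log\log w)^3}.$$
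*This holds with unlimited computation, on streams of $2w$ ticks of unit score.*

*Proof.* Fix the algorithm's random choices. Modify each of its sets by freezing it as soon as it has $\mu+1$ ticks. A set gains at most one tick per step, so its size never exceeds $\mu+1$.

Apply Lemma 8 to every modified set, every $j$ and every admissible cell $y$, taking for $S$ the set held at time $\max y$. There are at most $r\,d\,nH$ such triples, and $r\le2^{H^2}$. So some application fails with probability at most
$$2^{H^2}\cdot dnH\cdot M2^{-2H^2}\le1/(2n).$$
With probability at least $1-1/n$, all these conclusions and that of Lemma 7 hold. Assume they do, and fix one modified set.

**Claim.** *Let $0\le j\le d$, let $b$ be a multiple of $2^j$ with $b+2^j\le H$, and let $z$ be a $(b+2^j)$-cell. The set $S$ held at time $\max z$ meets at most $\mu_j$ of the $b$-cells inside $z$.*

We use induction on $j$. For $j=0$, there are at most $2=\mu_0$ such cells.

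For $j\ge1$, put $h=b+2^{j-1}$. Let $y_1,\dots,y_p$ be the $h$-cells inside $z$ that meet $S$, in time order. The claim for $j-1$ and $h$ gives $p\le\mu_{j-1}$.

Past ticks cannot be inserted, so $S\cap y_i$ is contained in the set held at time $\max y_i$. By the claim for $j-1$ and $b$, it meets at most $\mu_{j-1}$ of the $b$-cells. Thus the last $\min\{a,p\}$ of the cells $y_i$ contribute at most $a\mu_{j-1}$ in total.

Suppose $p>a$. Form $B$ by taking one tick of $S$ from each of the last $a$ cells. By (5), every pair consisting of a tick in $y_1\cup\dots\cup y_{p-a}$ and a tick in $B$ has a level that probes $j$. Since $S$ is independent, Lemma 7 shows that its ticks in $y_1\cup\dots\cup y_{p-a}$ have fewer than $a$ distinct $j$-types. By Lemma 8, within each $y_i$ each of these types occurs on ticks of $S$ in fewer than $c$ of the $b$-cells. These earlier cells therefore contribute at most $ac\,\mu_{j-1}$.

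The total is at most $a(c+1)\mu_{j-1}=\mu_j$, which proves the claim.

Taking $j=d$ and $b=0$ shows that every modified set ends with at most $\mu$ ticks. So no set was frozen, and the original algorithm also ends with at most $\mu$ ticks. Its expected score over the random graph is thus at most $\mu+n\cdot(1/n)=\mu+1$. The same bound holds after averaging over its random choices.

If the algorithm has ratio $\alpha$ on every fixed stream, Lemma 6 gives
$$\alpha\ \ge\ \frac{n}{2M^d(\mu+1)}=\frac n{M^{d+1}}=\frac n{2^{O(d^3)}}.$$
Finally, $n=2w$ and $d=O(\log\log w)$. ∎

## 7 CONCLUSION

For preemptive change selection with one set, or with up to $w^{\log w}$ sets, the optimal randomized ratio $\alpha^*(w)$ satisfies
$$\frac{w}{2^{O((\log\log w)^3)}}\ \le\ \alpha^*(w)\ \le\ O\!\Big(w\Big(\frac{\log\log w}{\log w}\Big)^2\Big).$$

1. **Algorithm:** The upper bound is attained with one set and $O(w)$ time per tick.
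2. **Guarantee:** It improves the ratio $4w+1$ of [12] by a factor of $\Omega((\log w/\log\log w)^2)$.
3. **Lower Bound:** The optimal ratio is $w^{1-o(1)}$. Both bounds also apply to preemptive online independent set on general graphs with a known number $n$ of vertices, with $n$ in place of $w$.

The two bounds still differ by a quasi-polylogarithmic factor. We leave open whether the best possible saving over $w$ exceeds every fixed power of $\log w$.
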